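# Doubly Exponential Pareto Sets in Risk-aware Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off curves that arise when conditional value-at-risk (CVaR) is optimized for stochastic shortest path with unit costs. The value iteration of Meggendorfer (2022) maintains one polygon per state and is stated to run in exponential time. We give a Markov decision process with three non-goal states and a single binary choice whose $n$-th polygon has $\Theta(2^n)$ vertices. With explicitly stored polygons, the algorithm therefore needs doubly exponential time. Three non-goal states are necessary for this, and we determine the worst-case growth rate exactly in terms of the total number of choices. The same example refutes the conjecture that optimal policies do not alternate between actions. Finally, we prove a bound that is independent of any algorithm: with seven non-goal states, the efficient frontier between expectation and CVaR can have doubly exponentially many vertices.

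## 1 Introduction

In the *stochastic shortest path* (SSP) problem, a controller steers a *Markov decision process* (MDP) to a goal and pays for each step. A risk-averse controller may judge the total cost by its *conditional value-at-risk* (CVaR), the average over the worst $t$-fraction of outcomes.

Meggendorfer (2022) gives two exact methods for minimizing CVaR. One uses linear programming (LP). The other is a value iteration (VI) over *Pareto sets*: polygons that weigh the probability of arriving within $n$ steps against the expected cost left afterwards. Both are stated to run in exponential time, and VI is much faster in the reported experiments. That work also conjectures that few points per polygon suffice for approximation, and that optimal policies do not alternate between actions.

The runtime analysis of VI leaves a gap. It bounds the number of vertices exponentially in $n$, but $n$ may itself be exponential. One might expect a sharper count to close the gap. The same monotone, averaging update is applied in every round, and a small MDP has only a handful of decision rules.

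We show that the gap cannot be closed. A single binary choice can fold the space of trade-offs onto itself in every round.

**Related Work.** For two reachability objectives, Etessami et al. (2008) construct MDP of size $m$ whose Pareto curves have $m^{\Omega(\log m)}$ vertices. A recent preprint (arXiv:2612.34243) proves an exponential bound for a related measure, the straight line complexity of the LP of an MDP. In these settings the number of states grows, and vertices correspond to stationary deterministic policies, so there are at most exponentially many. Iterating convex hulls is also common in multi-objective planning (Barrett and Narayanan 2008), where upper bounds exponential in the horizon are known (Lizotte, Bowling, and Murphy 2010). We know of no earlier matching lower bound for a fixed MDP.

Optimal *finite-horizon* policies can have long periods (Chatterjee and Ibsen-Jensen 2012) and are EXPTIME-hard to compute (Balaji et al. 2019). Both results use growing state spaces. From the latter we take the idea of simulating subtraction by a common offset.

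Folding by the tent map is a standard tool for neural networks (Telgarsky 2016). Yarotsky (2017) uses it to interpolate a parabola, and Ben-Tal and Nemirovski (2001) use repeated folding to describe large polygons by small LP. Our count in Theorem 2 follows the one for single-input networks by Serra, Tjandraatmadja, and Ramalingam (2018). The task here is to realize folding with one stochastic update on the fewest possible states, starting from a vector that the MDP itself dictates.

**Contributions & Novelty.** All results concern unit costs.

- We give a one-parameter family with *three non-goal states and one binary choice* whose Pareto sets have $\Theta(2^n)$ vertices (Theorem 1). VI with explicit polygons thus takes *doubly exponential* time for every threshold, contrary to the runtime claim in Theorem 4 of Meggendorfer (2022).
- We show that this is tight in two ways. The worst-case base of the exponential is exactly one plus the number of alternative actions (Theorem 2). With two non-goal states, VI does run in exponential time (Theorem 3).
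- In the same family, *every* optimal policy can be forced to switch actions exponentially often, following a pattern with no short period (Theorem 4).
- The *expectation–CVaR frontier* of an MDP with seven non-goal states can have doubly exponentially many vertices (Theorem 5).

The correctness of VI and the exponential bound for the LP method are unaffected.

## 2 Preliminaries

An MDP has finitely many states, available actions $A(s)$, rational transition probabilities $\Delta(s,a,s')$ written in binary, an initial state $\hat s$, and absorbing goal states. Policies may use history and randomization. Vectors are indexed by the non-goal states, $\mathbf 1$ is the all-ones vector, and $\odot$ is the entrywise product. The *branching number* is
$$D = 1+\sum_{s \text{ non-goal}}(|A(s)|-1).$$

**Assumptions.** Every step outside the goal costs $1$, so the total cost $X$ is the number of steps until the goal is reached. Some policy reaches the goal almost surely from every state. The optimal expected costs $e(s)$ then satisfy $e=\mathbf 1+Te$, where
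$$(Tx)(s)=\min_{a\in A(s)}\sum_{s'\text{ non-goal}}\Delta(s,a,s')\,x(s').$$

**Conditional Value-at-Risk.** Fix a threshold $0<t<1$. The value-at-risk $\mathrm{VaR}_t(\pi)$ is the least $n$ with $\Pr^\pi[X>n]\le t$. By Rockafellar and Uryasev (2002),
$$\mathrm{CVaR}_t(\pi)=\min_{n\in\mathbb N_0}\Big(n+\tfrac1t\,\mathbb E^\pi[(X-n)^+]\Big), \tag{1}$$
and $n=\mathrm{VaR}_t(\pi)$ attains the minimum. The optimum over all policies is $\mathrm{CVaR}^*_t$. It is at most $e(\hat s)/t$, hence at most exponential in the input size.

**Pareto Sets.** The set $\mathfrak P_n^s$ consists of the pairs $(p,E)\in[0,1]\times\mathbb R_{\ge0}$ for which some policy started in $s$ has $\Pr[X\le n]\ge p$ and $\mathbb E[(X-n)^+]\le E$. It is a convex polygon (Meggendorfer 2022). We write $v_n(s)$ for its number of non-dominated vertices.

For weights $\lambda,\mu\ge 0$, let
$$V_n(s;\lambda,\mu)=\min\{\lambda(1-p)+\mu E \mid (p,E)\in\mathfrak P_n^s\}.$$
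Backward induction (Puterman 1994, Chp. 4) gives
$$V_0=\lambda\mathbf 1+\mu e,\qquad V_{n+1}=TV_n. \tag{2}$$
The non-dominated vertices correspond to the maximal cones of weights on which $V_n(s;\cdot)$ is linear. So $v_n(s)$ is the *number of affine pieces* of $V_n(s;\cdot)$ along any segment joining the two positive half-axes.

**Value Iteration (VI).** By VI we mean Algorithm 1 of Meggendorfer (2022), with polygons stored as lists of vertices, as in its runtime analysis. Lists of edges would make no difference. For $n=0,1,\dots$, it computes all sets $\mathfrak P_n^s$ by Minkowski sums and convex hulls, and then
$$c_n=n+\tfrac1t\min\{E\mid(1-t,E)\in\mathfrak P_n^{\hat s}\},$$
where $\min\emptyset=\infty$. It stops once $n$ exceeds the smallest value found so far, which is then $\mathrm{CVaR}_t^*$.

Since $X\le n+(X-n)^+$, every $c_n$ is at least $e(\hat s)$. Hence *VI computes $\mathfrak P^s_n$ for all $n\le e(\hat s)$.* Each vertex is attained by $n$ deterministic decision rules followed by an expectation-optimal policy, so its bit size is polynomial in $n$ and the input size. The runtime is therefore polynomial in the input size, the number of rounds, and the largest $v_n(s)$ encountered.

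## 3 Pareto Sets & Uniform Costs

We first describe an operator that folds and then turn it into an MDP. Afterwards we show that the construction is extremal and draw consequences for policies and for the expectation–CVaR frontier.

### 3.1 Folding with Three States

Consider the map
$$F(x_1,x_2,x_3)=\Big(\min(x_1,x_3),\ \ \frac{x_1+x_2}{2},\ \ \frac{2x_1+x_2+x_3}{4}\Big). \tag{3}$$
Each coordinate is a minimum of convex combinations. We call such maps *stochastic*. They satisfy $F(o\mathbf 1+Rx)=o\mathbf 1+RF(x)$ for $o\in\mathbb R$ and $R\ge0$.

A stochastic map never increases distances in the maximum norm. It can, however, shrink one difference of coordinates faster than another, so that their *ratio* is stretched. For (3), the ratio $(x_1-x_2)/(x_3-x_2)$ follows the tent map $\tau(z)=2\min(z,2-z)$ on $[0,2]$. Note that $\tau^n(z)=\operatorname{dist}(2^nz,4\mathbb Z)$.

**Lemma 1.** *For $z\in[0,2]$ and $n\ge 0$,*
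$$F^n(z,0,1)=\beta_n(z)\,\mathbf 1+4^{-n}\,(\tau^n(z),0,1),$$
*where $\beta_n$ is the piecewise affine interpolation of $g(z)=z-z^2/4$ on the grid $2^{2-n}\mathbb Z$.*

*Proof.* Checking the cases $z\le1$ and $z\ge1$ gives
$$F(z,0,1)=\tfrac z2\mathbf 1+\tfrac14(\tau(z),0,1).$$
As $g(w)=g(4-w)$, we have $g(\tau(z))=2z-z^2$, and so $z/2=g(z)-g(\tau(z))/4$. Iterating and telescoping yields the claimed formula with $\beta_n(z)=g(z)-4^{-n}g(\tau^n(z))$.

Let $h=2^{2-n}$ and $z\in[jh,(j+1)h]$. Then
$$4^{-n}g(\tau^n(z))=4^{-n}g(2^nz-4j)=\tfrac14(z-jh)\big((j+1)h-z\big).$$
This is the difference between $g$ and its chord over that interval. ∎

Since $g$ is strictly concave, $\beta_n$ has a kink at every grid point in $(0,2)$.

We cannot choose the starting vector in (2). If we simply added the same probability of reaching the goal to every action, then $e$ would be constant and nothing would fold. A diagonal rescaling solves this without further states.

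**Lemma 2.** *Let $F(x)_s=\min_a\sum_{s'}P_{s,a}(s')x_{s'}$ be any stochastic map. Let $0<q<1$, and let $u$ be a positive vector with $q\max u\le\min u$. Define an MDP by*
$$\Delta(s,a,s')=q\,P_{s,a}(s')\,u_{s'}/u_s,$$
*sending the remaining probability to the goal. Then every policy started in $s$ satisfies*
$$q^n\min u\ \le\ u_s\Pr[X>n]\ \le\ q^n\max u.$$
*Moreover, $u\odot V_n=q^nF^n(\lambda u+\mu x^*)$, where $x^*$ is the unique solution of $x=u+qF(x)$.*

*Proof.* The condition on $u$ makes each row sum at most $1$. Along a path of $n$ steps from $s$ to $s'$ outside the goal, the scaling factors multiply to $q^nu_{s'}/u_s$. Summing over paths gives the first claim.

By definition, $u\odot Tx=qF(u\odot x)$. Thus $u\odot e$ solves $x=u+qF(x)$, and the solution is unique because $qF$ is a contraction. Now apply (2). ∎

For rational $q\in[\frac12,1)$, let $\mathcal M_q$ be the MDP obtained from (3) with $u=(1/q,\,1,\,1/q)$ and initial state $s_2$. It is shown in Table 1. Under every policy,
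$$q^n\le\Pr[X>n]\le q^{n-1}. \tag{4}$$

| State | Action | to $s_1$ | to $s_2$ | to $s_3$ |
|---|---|---|---|---|
| $s_1$ | stay | $q$ | $0$ | $0$ |
| $s_1$ | move | $0$ | $0$ | $q$ |
| $s_2$ | – | $1/2$ | $q/2$ | $0$ |
| $s_3$ | – | $q/2$ | $q^2/4$ | $q/4$ |

*Table 1: The MDP $\mathcal M_q$. The remaining probability in each row leads to the goal.*

**Theorem 1.** *In $\mathcal M_q$, for every $n\ge2$,*
$$v_n(s_2)=\Big\lceil\frac{q}{16+8q}\,2^n\Big\rceil\ \ge\ \frac{2^n}{40}.$$

*Proof.* Write $u=\mathbf 1+r(1,0,1)$ with $r=1/q-1$. We look for $x^*$ in the form $o\mathbf 1+R(z^*,0,1)$ with $R>0$ and $z^*\in[0,2]$. By Lemma 1, the equation $x^*=u+qF(x^*)$ becomes
$$o=1+q\big(o+\tfrac12Rz^*\big),\qquad R=r+\tfrac q4R,\qquad Rz^*=r+\tfrac q4R\,\tau(z^*).$$
The last two equations are solved by
$$R=\frac{4r}{4-q},\qquad z^*=\frac{4+3q}{4+2q}\in\Big[\frac{11}{10},\frac76\Big),$$
and the first then determines $o$.

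Consider the weights $(\lambda,\mu)=((1-\theta)/r,\ \theta/R)$ for $\theta\in[0,1]$, and put $z=1+\theta(z^*-1)$. Then $\lambda u+\mu x^*=b(z)\mathbf 1+(z,0,1)$ for an affine function $b$. Lemmas 1 and 2 give
$$u\odot V_n=q^n\Big(\big(b(z)+\beta_n(z)\big)\mathbf 1+4^{-n}(\tau^n(z),0,1)\Big). \tag{5}$$
In particular, $V_n(s_2)=q^n(b(z)+\beta_n(z))$. So $v_n(s_2)$ is the number of pieces of $\beta_n$ on $[1,z^*]$. For $n\ge2$, the point $1$ lies on the grid, and this number is $\lceil 2^{n-2}(z^*-1)\rceil$. ∎

### 3.2 Value Iteration

The parameter $q$ controls how long VI runs, but barely affects the number of vertices in a given round.

**Corollary 1.** *Let $k\ge2$.*

1. *On $\mathcal M_q$ with $q=1-2^{-k}$, which has size $O(k)$, VI constructs a polygon with at least $2^{2^k}/40$ vertices, for every threshold.*
2. *The same holds on an MDP with $O(k)$ states, one binary choice, and all probabilities in $\{0,\frac12,1\}$.*
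3. *On the fixed MDP $\mathcal M_{1/2}$ with $t=2^{-k}$, VI constructs a polygon with at least $2^k/40$ vertices, although $\mathrm{CVaR}_t^*\le k+4$.*

*Proof.* For the first part, (4) gives $e(s_2)\ge1/(1-q)=2^k$. So VI reaches round $2^k$, and Theorem 1 applies. The second part follows by simulating transitions with coins (see Appendix).

For the third part, (4) gives $\Pr[X>n]>t$ for all $n<k$. Hence $c_n=\infty$ for these $n$, and VI reaches round $k$. By (1) and (4), $\mathrm{CVaR}^*_t\le k+2^k\sum_{n\ge k}2^{1-n}=k+4$. ∎

The LP method takes time polynomial in the input size and $\mathrm{CVaR}_t^*$. It is thus exponentially faster than VI in all three cases, and polynomial in the last.

Merging nearby vertices reduces the size of the polygons, but only to a limited extent.

**Corollary 2.** *Fix $q$. For every small $\delta>0$ there is an $n$ such that every upward and leftward closed convex polygon within Hausdorff distance $\delta$ of $\mathfrak P_n^{s_2}$ in $\mathcal M_q$ has $\Omega(\delta^{-1/\log_2(4/q)})$ vertices. For every fixed MDP, $O(\delta^{-1/2})$ vertices suffice for all $n$ and all states.*

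The proof is in the Appendix. The two exponents meet as $q\to1$. So if the precision in the conjecture of Meggendorfer (2022) refers to the sets themselves, a polynomial dependence on it is unavoidable, even for one fixed MDP.

**Remark 1.** If only the optimal value is wanted, the polygons can be avoided. By (1),
$$\mathrm{CVaR}_t^*=\min_{n}\big(n+\tfrac1tV_n(\hat s;0,1)\big). \tag{6}$$
It is therefore enough to run (2) for the single weight $(0,1)$ with the same stopping rule, which takes exponential time. This is in essence the method of Bäuerle and Ott (2011). Section 3.5 gives a natural question whose answer itself has doubly exponential size.

### 3.3 Number of Actions and States

Next, we ask how much worse other MDP can be. Call action counts $k_1,\dots,k_d\ge2$ *balanced* if the numbers $k_i-1$ can be split into two groups whose sums differ by at most one.

**Theorem 2.** *Every MDP satisfies $v_n(s)\le D^n$. Conversely, for all balanced $k_1,\dots,k_d$ there is an MDP with $d+2$ non-goal states, having $k_1,\dots,k_d,1,1$ actions, in which some state has $v_n(s)\ge D^{n-5}/16$ for all $n\ge2$.*

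*Proof of the upper bound (see Appendix for the converse).* Restrict the weights to a segment. The vector $V_0$ is affine on it. On an interval where $V_n$ is affine, $V_{n+1}(s)$ is a minimum of $|A(s)|$ affine functions and has at most $|A(s)|-1$ kinks. The interval thus splits into at most $D$ intervals on which all of $V_{n+1}$ is affine. ∎

Every $D\ge2$ arises from balanced counts with $d\le2$, so the base $D$ is attained with at most four non-goal states. An even number $d$ of states with $k$ actions each gives base $d(k-1)+1$. The base $|A||S|$ in the original analysis is therefore close to the truth. The upper bound also shows that VI never takes more than doubly exponential time.

Three states are necessary, however many actions are available.

**Theorem 3.** *With at most two non-goal states, $v_n(s)\le2(n+1)^{2D-1}$. On such MDP, VI runs in exponential time.*

With two states, the optimal actions depend only on the ratio of the two values. On a logarithmic scale, $T$ cannot stretch this ratio, which leaves few possible sequences of decisions. The Appendix has the full proof.

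### 3.4 Optimal Policies

Meggendorfer (2022) shows that optimal policies may need exponential memory, using a policy that changes its behavior around one critical time. The conclusion of that work conjectures, informally, that optimal policies do not alternate between actions. In $\mathcal M_q$ they have to follow an orbit of the tent map, which we can make long.

**Theorem 4.** *Fix $t$. Let $j$ be odd and sufficiently large, and put $K=(5^j+1)/3$ and $q=1-1/K$. Let $\pi$ be any CVaR-optimal policy of $\mathcal M_q$ and $N=\mathrm{VaR}_t(\pi)$. Then $N=\Theta(K)$. At each time $i=1,\dots,N-1$, the state $s_1$ is occupied with positive probability, and $\pi$ almost surely plays one particular action $w_i$ there. Moreover:*

1. *Any two blocks of $\lceil\log_2K\rceil+4$ consecutive letters of $w$ whose starting positions are distinct and less than $K$ apart are different.*
2. *There are $\Theta(K)$ indices $i$ with $w_i\ne w_{i+1}$.*

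Here $\mathcal M_q$ has size $O(\log K)$, and the constants in $\Theta$ depend on $t$.

*Proof.* By (4), $N=(1+o(1))K\ln(1/t)$. A run may stay in $s_2$ for $i-1$ steps and then enter $s_1$, regardless of the policy.

By (1) and (6), optimality of $\pi$ implies $\mathbb E^\pi[(X-N)^+]=V_N(s_2;0,1)$. So at each time $i<N$, the policy almost surely uses an action attaining the minimum in $TV_{N-1-i}$. Put $z_m=\tau^m(z^*)$. By (5) with $\theta=1$, the difference $V_m(s_1;0,1)-V_m(s_3;0,1)$ is a positive multiple of $z_m-1$. Thus *stay* is forced if $z_{N-1-i}<1$, and *move* is forced if $z_{N-1-i}>1$.

For our choice of $q$,
$$z^*=\frac{7K-3}{2\cdot5^j}.$$
The numerator is not divisible by $5$, since $3(7K-3)=7\cdot5^j-2$. Hence $z_m=\operatorname{dist}(2^mz^*,4\mathbb Z)$ is never $1$, and every $w_i$ is forced.

*First part.* Let $\ell=\lceil\log_2K\rceil+4$. Suppose $z_{m+i}$ and $z_{m'+i}$ lie on the same side of $1$ for $i=0,\dots,\ell-1$. On either side, $\tau$ doubles distances, so
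$$|z_m-z_{m'}|\le2^{1-\ell}\le\frac1{8K}<\frac1{2\cdot5^j}.$$
Both points are multiples of $1/(2\cdot5^j)$, so they are equal. This implies $2^m\equiv\pm2^{m'}\pmod{5^j}$. Since $2$ is a primitive root modulo $5^j$, the difference $m-m'$ is a multiple of $2\cdot5^{j-1}\ge K$.

*Second part.* The first $M=\min(K,N-\ell)$ blocks of length $\ell$ are distinct, and $M=\Omega(2^\ell)$. By Hoeffding's inequality, at most $2^\ell\exp(-(\ell-1)/8)$ binary words of length $\ell$ have at most $(\ell-1)/4$ switches. For large $j$, at least $M/2$ of our blocks therefore have more. Each switch lies in at most $\ell-1$ blocks, so $w$ has at least $M/8$ switches. ∎

### 3.5 Expectation and CVaR

In practice, one often wants to know how much expected cost a given reduction of risk requires. Meggendorfer (2022) notes that the LP method extends to single queries combining the two quantities. The complete answer is the *efficient frontier*, the set of non-dominated pairs $(\mathbb E^\pi[X],\mathrm{CVaR}_t(\pi))$.

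For two expected total costs, such a frontier has no more vertices than there are stationary deterministic policies. The following MDP has only four of those.

**Theorem 5.** *Fix $t$. For every $N\ge6$ there is an MDP with seven non-goal states, two binary choices, and probabilities of $O(\log N)$ bits whose efficient frontier is a convex polygonal chain with at least $2^{N-6}$ vertices.*

*Proof.* We feed the weight of the expectation into the map (3) at exactly one time step.

*Construction.* The states are $s_1,s_2,s_3,d_1,d_2,h_1,h_3$, and $s_2$ is initial. We also write $h_2$ for $d_2$. Let $q=1-\varepsilon$, with $\varepsilon$ chosen below.

- Each action of $s_i$ follows the corresponding convex combination in (3) with probability $q$. It moves to $d_2$ with probability $\varepsilon/2$, and to $h_i$ with probability $\varepsilon/2$.
- The state $d_2$ leads to $d_1$, and $d_1$ leads to the goal.
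- The state $h_3$ leads to the goal or to $d_2$, each with probability $\frac12$.
- The state $h_1$ has the action of $h_3$ and a second one, which leads to $d_1$ with probability $\frac34$ and to $d_2$ otherwise.

*All policies have the same VaR.* Write $X=X_1+X_2$, where $X_1$ counts the steps taken from $s_1,s_2,s_3$. Under every policy, $\Pr[X_1>n]=q^n$ and $X_2\in\{1,2,3\}$. Given $X_1$, each of the events $X_2=1$ and $X_2=3$ has probability at most $\frac14$. Hence
$$\Pr[X>N]\le q^{N-3}\big(1-\tfrac34\varepsilon\big),\qquad \Pr[X>N-1]\ge q^{N-3}\big(1-\tfrac14\varepsilon\big).$$

Let $\varepsilon_0\in(0,1)$ solve $(1-\varepsilon_0)^{N-3}(1-\varepsilon_0/2)=t$. By Bernoulli's inequality, $\varepsilon_0\ge(1-t)/N$. At $\varepsilon_0$, the first bound is below $t$ and the second is above $t$, each by at least $t(1-t)/(4N)$. Both bounds are $N$-Lipschitz in $\varepsilon$.

Choose a dyadic $\varepsilon\in(0,1)$ with $O(\log N)$ bits within $t(1-t)/(8N^2)$ of $\varepsilon_0$. Then every policy has $\mathrm{VaR}_t(\pi)=N$, and
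$$\mathrm{CVaR}_t(\pi)=N+\tfrac1t\mathbb E^\pi[(X-N)^+].$$
Both objectives are now linear under mixing of policies, and an expectation-optimal policy is best for both after time $N$. So the frontier is a convex polygonal chain, spanned by the finitely many sequences of $N$ deterministic decision rules.

*Counting vertices.* For $\alpha\in[0,1]$, let $U_k(s)$ be the minimum of $\mathbb E[\alpha X+(X-k)^+]$ over policies started in $s$. Then $U_0=(1+\alpha)e$ and $U_{k+1}=\alpha\mathbf 1+TU_k$. Distinct affine pieces of $\alpha\mapsto U_N(s_2)$ correspond to distinct vertices of the frontier.

We have $U_k(d_2)=2\alpha+(2-k)^+$. Relative to this value, the action of $h_3$ costs an additional $\frac12$ if $k=2$, and nothing otherwise. The second action of $h_1$ costs an additional $(1+\alpha)/4$ if $k\le2$, and $\alpha/4$ otherwise. With $z=(1+\alpha)/2$, it follows that
$$\big(U_k(h_i)-U_k(d_2)\big)_{i=1,2,3}=\begin{cases}\frac12(z,0,1)&\text{if }k=2,\\ 0&\text{otherwise.}\end{cases}$$

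Also, $e(s_i)=1/\varepsilon+2$ for all $i$. Define $b_0=(1+\alpha)(1/\varepsilon+2)$ and $b_{k+1}=\alpha+qb_k+\varepsilon U_k(d_2)$. These are affine in $\alpha$. On $s_1,s_2,s_3$ we obtain $U_k=b_k\mathbf 1$ for $k\le2$, and
$$U_k=b_k\mathbf 1+\tfrac\varepsilon4\,q^{k-3}F^{k-3}(z,0,1)\qquad\text{for }k\ge3.$$
By Lemma 1, $U_N(s_2)=b_N+\frac\varepsilon4q^{N-3}\beta_{N-3}(z)$. As $z$ ranges over $[\frac12,1]$, this function has exactly $2^{N-6}$ pieces. ∎

**Remark 2.** No frontier is more than doubly exponential in size. By (1), the upward closure of the achievable pairs is the union over $n$ of the upward closures $Q_n$ of the pairs $(\mathbb E[X],\,n+\frac1t\mathbb E[(X-n)^+])$. The argument for the upper bound in Theorem 2, applied to the recursion for $U$, shows that $Q_n$ has at most $D^n$ vertices. Only $n\le e(\hat s)/t$ matter, since $Q_0$ contains $Q_n$ for all larger $n$. The boundary of a union of polygons has complexity at most quadratic in their total number of edges.

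## 4 Conclusion

For unit costs, the Pareto sets of risk-aware SSP grow like $D^n$ in the worst case, and exponential growth begins at three non-goal states. Value iteration over explicit Pareto sets is therefore doubly exponential, although the optimal value can be found in exponential time. The same folding appears in the problem itself: it forces optimal policies to alternate, and it makes the expectation–CVaR frontier doubly exponentially large.

Several questions remain. We have not determined the growth rate for unbalanced action counts, the exact degree in Theorem 3, or the least number of states for Theorem 5. Our examples also rely on two actions whose values become ever closer. It would be interesting to know whether random perturbation of the probabilities keeps the polygons small, which could explain the good performance of VI in experiments.

## A Technical Appendix

### A.1 Proofs – Value Iteration

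*Proof of Corollary 1, second part.* For $q=1-2^{-k}$, all probabilities of $\mathcal M_q$ are multiples of $2^{-\ell}$ with $\ell=2k+2$. Each action has at most four outcomes. It can therefore be simulated by comparing a uniform $\ell$-bit number with at most three cut points.

Reveal the bits one per step, most significant first, and enter the outcome after exactly $\ell$ steps. At each depth, at most three prefixes leave the outcome undecided. All other prefixes are merged according to their outcome. This uses $O(\ell)$ new states, each with a single action.

On the original states, expected costs are multiplied by $\ell$, and $\ell$ steps of the new operator equal one step of $T$. The new values thus satisfy $V'_{\ell n}(s_2;\lambda,\mu)=V_n(s_2;\lambda,\ell\mu)$, so $v'_{\ell n}(s_2)=v_n(s_2)$. Since $e'(s_2)\ge\ell2^k$, VI reaches round $\ell2^k$. ∎

*Proof of Corollary 2.* *Lower bound.* Let $n$ be maximal with $\delta\le(q/4)^n$, and let the approximating polygon have $M$ vertices. On the segment of weights used in (5), its scalarization has at most $M$ affine pieces and differs from $V_n(s_2)$ by $O(\delta)$.

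Divide by $q^n$ and subtract $b$. Since $|g-\beta_n|\le4^{-n}$, we obtain a function with at most $M$ pieces that is within $O(4^{-n})$ of $g$ on $[1,z^*]$. Some piece has length $h\ge1/(10M)$. On an interval of length $h$, every affine function differs from $g$ by at least $h^2/32$ at an endpoint or at the midpoint. Hence $M=\Omega(2^n)=\Omega(\delta^{-1/\log_2(4/q)})$.

*Upper bound.* The non-dominated boundary is a convex curve in $[0,1]\times[0,\max_se(s)]$, so its length and total turning are bounded independently of $n$. Cut it into $O(\delta^{-1/2})$ arcs, each with length and interior turning at most $\sqrt\delta$. Each arc is within $\delta$ of its chord. ∎

### A.2 Proofs – Number of Actions and States

*Proof of Theorem 2, converse.* We replace the tent map by the zigzag $Z(y)=D\operatorname{dist}(y,2\mathbb Z)$ on $[0,D]$. Its iterate $Z^k(y)=\operatorname{dist}(D^ky,2D\mathbb Z)$ has a kink at every point of $D^{1-k}\mathbb Z\cap(0,D)$.

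*The operator.* By balance, we can partition $\{1,\dots,D-1\}$ into sets $J_1,\dots,J_d$ with $|J_i|=k_i-1$, each containing numbers of only one parity. Renumber so that $1\in J_1$. Put $\sigma_i=1$ for the odd sets and $\sigma_i=-1$ for the even ones. Define $f_0=0$, $f_{d+1}=1$, and
$$f_1(y)=y-2\sum_{j\in J_1}(y-j)^+,\qquad f_i(y)=-2\sum_{j\in J_i}(y-j)^+\quad(2\le i\le d).$$
Then $D\sum_{i=1}^d\sigma_if_i=Z$ on $[0,D]$. For $1\le i\le d$, the function $f_i$ is the minimum of $k_i$ affine pieces. Every piece $ay+b$ of every $f_i$ has $|a|\le D$ and $|b|\le D^2$.

For $x=(x_0,\dots,x_{d+1})$, let $\bar x$ be the mean of its coordinates, and define the linear forms
$$R(x)=x_{d+1}-x_0,\qquad Y(x)=D\sum_{i=1}^d\sigma_i(x_i-x_0).$$
With $\rho=1/(4D^4)$, set
$$F(x)_i=\min\{\bar x+\rho\,(aY(x)+bR(x))\mid ay+b\text{ a piece of }f_i\}.$$
The coefficients of $aY+bR$ sum to zero and have absolute value at most $2D^3$. Since $2D^3\rho=1/(2D)\le1/(d+2)$, the map $F$ is stochastic.

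Suppose $R(x)>0$ and $y=Y(x)/R(x)\in[0,D]$. Then $F(x)_i=\bar x+\rho R(x)f_i(y)$, and therefore
$$R(F(x))=\rho R(x),\qquad Y(F(x))=\rho R(x)Z(y). \tag{7}$$

*The MDP.* Let $\xi_1=1/D$, $\xi_{d+1}=1$, and $\xi_i=0$ otherwise, so that $R(\xi)=Y(\xi)=1$. Put $x^*=4\cdot\mathbf 1+\xi$ and
$$u=x^*-\tfrac12F(x^*)=2\cdot\mathbf 1+\xi-\tfrac12F(\xi).$$
All entries of $u$ lie in $[\frac32,3]$. Lemma 2 thus applies with $q=\frac12$, and its fixed point is our $x^*$.

By (7), $R(u)=1-\rho/2$ and $Y(u)=1-\rho D/2$. Consider the segment of weights with $R(\lambda u+\mu x^*)=1$. It is parametrized affinely by $y=Y(\lambda u+\mu x^*)$, which ranges over an interval $I\subseteq[0,1]$ of length
$$1-\frac{1-\rho D/2}{1-\rho/2}\ \ge\ \frac{\rho(D-1)}2\ \ge\ \frac1{16D^3}.$$

*Counting.* Let $x^k(y)=F^k(\lambda u+\mu x^*)$. Its coordinates are concave in $y$, and $Y(x^k(y))=\rho^kZ^k(y)$ by (7). At each kink of $Z^{n-1}$ in the interior of $I$, some coordinate of $x^{n-1}$ must therefore have a kink.

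The coordinate $x^n_0$ is the mean of the coordinates of $x^{n-1}$, and kinks of concave functions cannot cancel in a sum. So each affine piece of $x_0^n$ has length at most $D^{2-n}$. By Lemma 2, $V_n(0)$ is a positive multiple of $x^n_0$. Hence $v_n(0)\ge|I|\,D^{n-2}\ge D^{n-5}/16$. ∎

*Proof of Theorem 3.* With one non-goal state, $V_n$ is a constant multiple of $V_0$. So let the non-goal states be $1$ and $2$.

If some action, say in state $1$, reaches the goal surely, then for $n\ge1$ we have $V_n(1)=0$, and $V_n(2)$ is a constant multiple of $V_1(2)$. Thus $v_n(s)\le D$. Otherwise, $T$ maps positive vectors to positive vectors, and we define
$$\varphi(y)=\ln T(\exp y,1)_1-\ln T(\exp y,1)_2.$$
As $T$ is monotone and positively homogeneous, both terms are non-decreasing and $1$-Lipschitz in $y$. Their difference $\varphi$ is therefore $1$-Lipschitz. For nonzero weights, the numbers $y_k=\ln(V_k(1)/V_k(2))$ satisfy $y_{k+1}=\varphi(y_k)$.

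At most $D-1$ cut points divide $\mathbb R$ into closed intervals on each of which one *decision rule*, that is, one action per state, attains the minima in $T$. On each such interval, $\varphi$ is the logarithm of a fractional linear function of $\exp y$, and so it is monotone. Every sequence of $n$ decision rules yields one linear function of $(\lambda,\mu)$. It suffices to find at most $2(n+1)^{2D-1}$ sequences such that one of them is optimal for each weight.

*Case 1: $\varphi$ has no fixed point.* Then $\varphi(y)-y$ has constant sign, so all orbits pass through the intervals in the same direction. The sequence of rules is determined by the number of steps spent in each interval. This leaves at most $(n+1)^{D-1}$ sequences.

*Case 2: $\varphi(y^*)=y^*$.* Add at most $D$ further cut points so that on each closed interval either $\varphi\ge y^*$ or $\varphi\le y^*$ throughout. The distances of all cut points from $y^*$ divide $[0,\infty)$ into closed intervals $I_1,\dots,I_m$, in increasing order, with $m\le2D$.

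For $\sigma=\pm1$, the cell $y^*+\sigma I_i$ has no cut point in its interior. Fix an optimal rule for it, and a sign $\eta(i,\sigma)$ such that $\eta(i,\sigma)(\varphi-y^*)\ge0$ on it.

Given an orbit, let $i_k$ be the least index with $|y_k-y^*|\in I_{i_k}$. Choose $\sigma_0$ with $\sigma_0(y_0-y^*)\ge0$, and put $\sigma_{k+1}=\eta(i_k,\sigma_k)$. By induction, $y_k\in y^*+\sigma_kI_{i_k}$. So $\sigma_0$ and $i_0,\dots,i_{n-1}$ determine an optimal sequence of rules. Since $\varphi$ is $1$-Lipschitz and fixes $y^*$, the indices $i_k$ are non-increasing. This leaves at most $2(n+1)^{2D-1}$ sequences.

Finally, the number of rounds of VI is at most exponential in the input size, and $D$ is at most the input size. The bound on $v_n(s)$, and with it the runtime, is therefore singly exponential. ∎
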